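# A Short Proof of Convergence for Optimal Information Blending

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse decision maker learns the objective vector of a linear program from noisy linear measurements, each chosen to maximize the expected improvement of a robust optimal value. Defourny, Ryzhov, and Powell proved that the expected improvement then vanishes in every direction, and deduced that the value of every feasible decision is learned exactly. We give short, self-contained proofs of both statements. The first follows by telescoping the trace of the covariance matrix, and holds for every sequence of observations. The second follows from an inequality that compares two feasible decisions. Neither proof uses martingale convergence, continuity of the criterion, or accumulation points of the measurements, and the prior covariance may be arbitrary.

*Keywords:* optimal learning; value of information; knowledge gradient; robust optimization; consistency

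## 1. Introduction.

Suppose that we wish to maximize $x^\top c^{\text{true}}$ over a nonempty compact set $\mathscr X\subset\mathbb R^n$, such as the bounded feasible region of a linear program. The vector $c^{\text{true}}$ is unknown, and our belief about it is $\mathcal N(\bar c,\Sigma)$. For a risk-aversion parameter $\alpha\ge0$, the robust value of this belief is

$$v_\alpha(\bar c,\Sigma)=\max_{x\in\mathscr X}\big\{\bar c^\top x-\alpha\sqrt{x^\top\Sigma x}\big\}.\tag{1}$$

Before committing to $x$, we may select a vector $u$ and observe the blend $y=u^\top c^{\text{true}}+w$, where $w\sim\mathcal N(0,\sigma_w^2)$ is independent noise and $\sigma_w>0$. The Gaussian update of the belief can be written as

$$\bar c'=\bar c+tz,\qquad \Sigma'=\Sigma-zz^\top,\qquad\text{where}\quad z=\frac{\Sigma u}{\sqrt{u^\top\Sigma u+\sigma_w^2}},\quad t=\frac{y-u^\top\bar c}{\sqrt{u^\top\Sigma u+\sigma_w^2}}.\tag{2}$$

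The Cauchy–Schwarz inequality gives $(z^\top x)^2\le x^\top\Sigma x$, so $0\preceq\Sigma'\preceq\Sigma$. Under the current belief, $t$ is standard normal. The *expected improvement* from measuring $u$ is therefore

$$\mathbb K_\alpha(u,\bar c,\Sigma)=\mathbb E_t\,v_\alpha(\bar c+tz,\Sigma')-v_\alpha(\bar c,\Sigma),\qquad t\sim\mathcal N(0,1).\tag{3}$$

Let $\mathscr U\subset\mathbb R^n$ be the set of allowed measurements. Starting from a prior $(\bar c_0,\Sigma_0)$ with $\Sigma_0\succeq0$, the expected improvement policy selects

$$u_k\in\arg\max_{u\in\mathscr U}\mathbb K_\alpha(u,\bar c_k,\Sigma_k),\tag{4}$$

observes $y_{k+1}$, and computes $(\bar c_{k+1},\Sigma_{k+1})$ by (2).

This model is due to Defourny et al. [5]. Their main convergence result [5, Theorem 4] takes $\mathscr U$ to be the $L^2$ sphere $\{u:\|u\|=1\}$, and assumes that $\alpha>0$ and $\Sigma_0=\beta \mathrm I_n$ with $\beta>0$. It states that, almost surely,

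$$\mathbb K_\alpha(u,\bar c_k,\Sigma_k)\to0\quad\text{for all }u\in\mathscr U.\tag{5}$$

From this, they deduce that the policy is consistent: almost surely,

$$x^\top\Sigma_kx\to0\quad\text{for all }x\in\mathscr X.\tag{6}$$

Our proof of (5) rests on the fact that the same vector $z$ drives both updates in (2). A measurement is worth at most a constant times $\|z\|$, and it removes exactly $\|z\|^2$ from the trace of the covariance matrix. Since the trace cannot become negative, the worth of the best measurement must tend to zero.

We make three contributions. (i) We prove (5) by this deterministic argument, uniformly in $u$, for every prior, every $\alpha\ge0$, and every sequence of observations. (ii) We derive (6) from an explicit inequality, without constructing a limiting belief. (iii) We show that the same inequalities give a rate in (6).

Section 2 compares the argument with earlier ones. Section 3 proves (5), §4 proves (6), §5 collects some by-products, and §6 concludes.

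## 2. Context and related work.

We describe the existing routes to (5) and (6) in §2.1, and the origins of our ingredients in §2.2. No result cited in this section is used in our proofs.

**2.1. Earlier proofs.** The proof of (5) in [5] studies an accumulation point of $\{u_k\}$. It bounds the variance left by repeated measurements in a small spherical cap, using an argument of Scott et al. [10], and then shrinks the cap [5, Propositions 8 and 9]. This step is the reason for the assumption $\Sigma_0=\beta\mathrm I_n$. The proof also uses an upper bound on $\mathbb K_\alpha$, the continuity of $\mathbb K_\alpha$, and martingale convergence of the beliefs. A description of the zeros of $\mathbb K_\alpha$ then gives (6).

The simplest alternative that we know is the supermartingale method of Bect et al. [1]; see also Buckingham et al. [2] for a result of the same type in two-stage optimization. The method was developed for Gaussian process design, but it adapts to (1). If $\mathcal F_k$ denotes the history at time $k$, then

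$$H_k=\mathbb E\Big\{\max_{x\in\mathscr X}x^\top c^{\text{true}}\,\Big|\,\mathcal F_k\Big\}-v_\alpha(\bar c_k,\Sigma_k)$$

is a nonnegative supermartingale whose conditional expected decrement is the maximum in (4). These maxima thus have summable expectations, which gives (5) almost surely. This argument is also brief, and its bound in expectation does not follow from ours. However, it needs the probabilistic structure of the whole experiment: a measurable policy, the integrability of $H_k$, and the identification of $\mathcal N(\bar c_k,\Sigma_k)$ with the conditional law under adaptive sampling. To reach consistency, the method again passes to a limiting belief and analyzes the criterion there.

Table 1 summarizes the three arguments.

Table 1. Ingredients of the proofs.

| | For (5) | In addition, for (6) |
|---|---|---|
| Defourny et al. [5] | Upper bound on $\mathbb K_\alpha$; cap estimate; accumulation points; convergence of beliefs; continuity | Zeros of $\mathbb K_\alpha$ |
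| Method of Bect et al. [1] | Conditional laws under adaptive sampling; supermartingale property of $H_k$ | Convergence of beliefs; passage to the limit in $\mathbb K_\alpha$; zeros of $\mathbb K_\alpha$ |
| This paper | Upper bound on $\mathbb K_\alpha$; trace of (2) | Comparison of two decisions; Fatou's lemma |

**2.2. Literature review.** The upper bound in Proposition 1 is a coarser form of [5, Proposition 5], which we prove again. The lower bound obtained by keeping the current decision fixed is the approximation of Delage and Mannor [6], discussed in [5, Appendix A]. Controlling an improvement criterion by the uncertainty at the sampled point is familiar in noiseless global optimization (Vazquez and Bect [11], Bull [3]). The telescoping trace belongs to the family of elliptical potential lemmas from online learning. A close relative is the case $p=2$ of Carpentier et al. [4, Proposition 1].

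Proposition 2 quantifies the two effects that [5, Proposition 6] exploits when $\mathbb K_\alpha$ is exactly zero. The underlying Gaussian computation for two alternatives is classical (Gupta and Miescke [8], Frazier et al. [7]), and Li and Gao [9] use related tail estimates in a finite-time analysis with finitely many alternatives. What we add is the observation that these elementary estimates suffice for (5) and (6).

## 3. Convergence of the expected improvement.

Let $R=\max_{x\in\mathscr X}\|x\|$. For fixed $(u,\bar c,\Sigma)$, define the current objective and the reduction in standard deviation by

$$f(x)=\bar c^\top x-\alpha\sqrt{x^\top\Sigma x},\qquad r(x)=\sqrt{x^\top\Sigma x}-\sqrt{x^\top\Sigma'x}\ \ge0,$$

and let $\bar x$ maximize $f$ over $\mathscr X$. Then (3) reads

$$\mathbb K_\alpha(u,\bar c,\Sigma)=\mathbb E_t\max_{x\in\mathscr X}\big\{f(x)+\alpha r(x)+t\,z^\top x\big\}-f(\bar x).\tag{7}$$

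Factoring a difference of squares gives $(z^\top x)^2=r(x)\big(\sqrt{x^\top\Sigma x}+\sqrt{x^\top\Sigma'x}\big)$, and hence

$$r(x)^2\le(z^\top x)^2\le2r(x)\sqrt{x^\top\Sigma x}.\tag{8}$$

**Proposition 1.** *For every $u$, we have $0\le\alpha r(\bar x)\le\mathbb K_\alpha(u,\bar c,\Sigma)\le(1+\alpha)R\|z\|$.*

*Proof.* For the lower bound, take $x=\bar x$ in (7) and use $\mathbb E\,t=0$. For the upper bound, (8) gives $r(x)\le|z^\top x|\le R\|z\|$. The maximum in (7) is therefore at most $f(\bar x)+(\alpha+|t|)R\|z\|$, and $\mathbb E|t|\le1$. □

This is all that is needed for (5). Write $\kappa_k=\sup_{u\in\mathscr U}\mathbb K_\alpha(u,\bar c_k,\Sigma_k)$.

**Theorem 1.** *Let $\alpha\ge0$, $\Sigma_0\succeq0$, and $\mathscr U$ be arbitrary, and let the measurements satisfy (4). Then, for every sequence of observations,*

$$\sum_{k=0}^\infty\kappa_k^2\le(1+\alpha)^2R^2\operatorname{trace}\Sigma_0.\tag{9}$$

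*In particular, $\mathbb K_\alpha(u,\bar c_k,\Sigma_k)\to0$ uniformly over $u\in\mathscr U$.*

*Proof.* Let $z_k$ be the vector $z$ associated with $(u_k,\Sigma_k)$, so that $\Sigma_{k+1}=\Sigma_k-z_kz_k^\top$. By (4) and Proposition 1,

$$\kappa_k^2=\mathbb K_\alpha(u_k,\bar c_k,\Sigma_k)^2\le(1+\alpha)^2R^2\|z_k\|^2=(1+\alpha)^2R^2\big(\operatorname{trace}\Sigma_k-\operatorname{trace}\Sigma_{k+1}\big).$$

Summing over $k$ gives (9), because the traces are nonnegative. Thus $0\le\mathbb K_\alpha(u,\bar c_k,\Sigma_k)\le\kappa_k\to0$ for all $u\in\mathscr U$. □

Taking $\mathscr U$ to be the $L^2$ sphere proves Theorem 4 of [5]. Taking it to be the unit ball covers the version of the policy in [5, Equation (9)].

## 4. Convergence of the posterior variance.

We now assume that $\alpha>0$ and prove a converse to Proposition 1. A measurement has value for two reasons. It lowers the risk of $\bar x$ when $z^\top\bar x\neq0$, and it may justify a switch to another decision $x$ when $z^\top(x-\bar x)\neq0$. A measurement of little value must do little of either, which bounds the sum $z^\top x$ of these two quantities.

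Let $\phi$ be the standard normal density, and let $S=\max_{x\in\mathscr X}\sqrt{x^\top\Sigma_0x+\sigma_w^2\|x\|^2}$.

**Proposition 2.** *Suppose that $\alpha>0$, $0\preceq\Sigma\preceq\Sigma_0$, and $\mathbb K_\alpha(u,\bar c,\Sigma)\le\kappa$. Then, for all $x\in\mathscr X$ and $\tau>0$,*

$$z^\top x\le\sqrt{\frac{2S\kappa}{\alpha}}+\frac{\kappa}{\phi(\tau)}+\frac{2R\|\bar c\|+\alpha S}{\tau}.\tag{10}$$

*Proof.* By (8) and Proposition 1, $(z^\top\bar x)^2\le2S\,r(\bar x)\le2S\kappa/\alpha$. It remains to bound $z^\top(x-\bar x)$ by the last two terms of (10).

Let $\Delta=f(\bar x)-f(x)$, so that $0\le\Delta\le2R\|\bar c\|+\alpha S$. In (7), drop the nonnegative term $\alpha r$, and use the decision $x$ when $t>\tau$ and $\bar x$ otherwise. This gives

$$\kappa\ge\mathbb E_t\Big\{t\,z^\top\bar x+1_{\{t>\tau\}}\big(t\,z^\top(x-\bar x)-\Delta\big)\Big\}\ge\phi(\tau)\Big(z^\top(x-\bar x)-\frac\Delta\tau\Big),$$

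since $\mathbb E\,t=0$ and $\tau\,\mathbb P\{t>\tau\}\le\mathbb E\{t1_{\{t>\tau\}}\}=\phi(\tau)$. Hence $z^\top(x-\bar x)\le\kappa/\phi(\tau)+\Delta/\tau$. □

Write $V_k=\max_{x\in\mathscr X}x^\top\Sigma_kx$. Probabilistic statements below refer to the Bayesian model of [5]: $c^{\text{true}}\sim\mathcal N(\bar c_0,\Sigma_0)$, the noise terms are independent of each other and of $c^{\text{true}}$, and each $u_k$ is a measurable function of the history. In this model, $\bar c_k$ is the conditional mean of $c^{\text{true}}$ given the history.

**Theorem 2.** *Let $\alpha>0$ and $\Sigma_0\succeq0$, let $\mathscr U$ contain the $L^2$ sphere, and let the measurements satisfy (4). Then $V_k\to0$ for every sequence of observations such that $\liminf_k\|\bar c_k\|<\infty$. In particular, $V_k\to0$ almost surely.*

*Proof.* For a nonzero $x\in\mathscr X$, the measurement $u=x/\|x\|$ at time $k$ has

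$$z^\top x=\frac{x^\top\Sigma_kx}{\sqrt{x^\top\Sigma_kx+\sigma_w^2\|x\|^2}}\ge\frac{x^\top\Sigma_kx}{S}.$$

Its expected improvement is at most $\kappa_k$. Since $x=0$ has zero variance, Proposition 2 yields

$$V_k\le S\left(\sqrt{\frac{2S\kappa_k}{\alpha}}+\frac{\kappa_k}{\phi(\tau)}+\frac{2R\|\bar c_k\|+\alpha S}{\tau}\right)\qquad\text{for all }\tau>0.\tag{11}$$

The sequence $V_k$ is nonincreasing, and $\kappa_k\to0$ by Theorem 1. Therefore

$$\lim_kV_k\le\frac S\tau\Big(2R\liminf_k\|\bar c_k\|+\alpha S\Big),$$

and letting $\tau\to\infty$ proves the first claim. For the second, Fatou's lemma and Jensen's inequality give

$$\mathbb E\liminf_k\|\bar c_k\|\le\liminf_k\mathbb E\|\bar c_k\|\le\mathbb E\|c^{\text{true}}\|<\infty,$$

so the lower limit is almost surely finite. □

This proves (6), uniformly in $x$. The accompanying statement in [5], that $u^\top\Sigma_kx\to0$ for all $u$ and all $x\in\mathscr X$, follows from $(u^\top\Sigma_kx)^2\le(u^\top\Sigma_0u)V_k$.

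The condition $\alpha>0$ cannot be removed from Theorem 2. If $\alpha=0$, $\mathscr X=\{e_1\}\subset\mathbb R^2$, and $\Sigma_0=\mathrm I_2$, then $\mathbb K_0$ is identically zero. The constant choice $u_k=e_2$ satisfies (4) and leaves $V_k=1$ for all $k$.

## 5. Extensions.

The proofs of (5) and (6) are now complete. Because they consist of explicit inequalities, they give somewhat more.

**5.1. A rate of convergence.** Combining (9) and (11) bounds the variance that remains after a budget of $K$ measurements.

**Corollary 1.** *Under the assumptions of Theorem 2, $\mathbb E\,V_K=O\big((\log K)^{-1/2}\big)$ as $K\to\infty$.*

*Proof.* Let $C=(1+\alpha)R\sqrt{\operatorname{trace}\Sigma_0}$ and $K\ge2$. By (9) and the Cauchy–Schwarz inequality, the averages of $\kappa_k$ and $\sqrt{\kappa_k}$ over $0\le k<K$ are at most $CK^{-1/2}$ and $\sqrt C K^{-1/4}$, respectively. Choose $\tau=\sqrt{(\log K)/2}$, so that $1/\phi(\tau)=\sqrt{2\pi}\,K^{1/4}$. Average (11) over $k<K$, use $V_K\le V_k$, and take expectations to obtain

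$$\mathbb E\,V_K\le S\left(\frac{\sqrt{2SC/\alpha}+\sqrt{2\pi}\,C}{K^{1/4}}+\frac{2R\,\mathbb E\|c^{\text{true}}\|+\alpha S}{\sqrt{(\log K)/2}}\right).\qquad\square$$

**5.2. Inexact maximization.** Problem (4) is nonconvex, so one may only be able to guarantee that $\mathbb K_\alpha(u_k,\bar c_k,\Sigma_k)\ge\gamma\kappa_k-\varepsilon_k$, with $\gamma>0$ fixed and $\varepsilon_k\to0$. The bound $\sum_k\|z_k\|^2\le\operatorname{trace}\Sigma_0$ holds under any policy. Proposition 1 then gives $\gamma\kappa_k\le(1+\alpha)R\|z_k\|+\varepsilon_k\to0$, so (5) remains true. So does Theorem 2, whose proof uses (4) only through $\kappa_k\to0$.

## 6. Conclusion.

We have derived the convergence theorem of Defourny et al. [5] from two facts: the value of a measurement is at most a constant times $\|z\|$, and the squares $\|z_k\|^2$ sum to at most the trace of the prior covariance. Consistency takes one further inequality, and the distribution of the observations enters only to exclude $\|\bar c_k\|\to\infty$. The geometry of the sphere plays no role in the first step, and isotropy of the prior plays no role in either.
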